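# Optimal Private Synthetic Data for Every Packing Geometry in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Private synthetic data can be accurate in Wasserstein distance when the data occupy a low-dimensional subset of $[0,1]^d$. That subset is itself private, and the cost of finding it grows with $d$. We determine this cost under $(\varepsilon,\delta)$-differential privacy, for datasets of size $n$ with $\delta\le n^{-2}$ and $\Lambda:=\ln(1/\delta)\le d\le 2^n$. For *every* prescribed bound on the packing numbers of the data, we give a formula for the minimax $1$-Wasserstein error in the Euclidean metric, sharp up to universal constants. One mechanism attains it for all geometries at once, in time polynomial in $d$ and $1/\delta$. For packing dimension $k>1$ the rate is
$$\Big(\frac{\Lambda}{\varepsilon n}\Big)^{1/k}\Big(\frac d\Lambda\Big)^{1/(2k+2)}.$$
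Thus a synthetic point can be located from polynomially fewer than $\sqrt d$ records, with no linear or smooth structure. The formula also holds in the $\ell_\infty$ metric up to polylogarithmic factors, again with a polynomial-time mechanism.

## 1 Introduction

A synthetic dataset that is close to the original in the $1$-Wasserstein distance $W_1$ preserves all Lipschitz statistics at once. Under $\varepsilon$-differential privacy, the worst-case error on $[0,1]^d$ is of order $(\varepsilon n)^{-1/d}$ for $d\ge2$ [2, 3]. This says nothing once $d$ exceeds $\log n$.

Zare Moayedi, Asadi, Yassaee and Aminian [1] replace the exponent $1/d$ by $1/k$ when the data satisfy a packing-growth condition of dimension $k>1$. Their general rate is stated for fixed $d$. It depends on a constant that counts packings of a *neighborhood* of the data, and this constant is at least $3^d$, as one sees at scale one. Their lower bound uses packings of the support itself. They leave open the sharp dependence on the ambient dimension and on the geometric constants.

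This dependence decides whether low intrinsic dimension helps when $d$ is large. We determine it for approximate privacy, using only packings of the data and allowing them to grow in an arbitrary way.

### 1.1 Our Approach

Releasing a cluster's mean to within the cluster's radius ordinarily takes $\sqrt{d\Lambda}/\varepsilon$ records. This suggests a factor $d^{1/(2k)}$ in the error. We do better by *stratifying* each cluster.

A random projection lets us divide the data privately into cells of about $\Lambda/\varepsilon$ records. A cell is too small to be located in $\mathbb R^d$, but its size is one number and can be released. We then average the cell means, using the released sizes as fixed weights. The influence of a record is now proportional to the width of its cell, which can be far below the width of the cluster.

Put $\Gamma=\sqrt{d/\Lambda}$. In dimension $k$, a group of $h$ cells of width $t$ has diameter about $th^{1/k}$ and needs noise of size $\Gamma t/h$. Balancing the two gives error $t\,\Gamma^{1/(k+1)}$.

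**Main results (informal).** Suppose that among any $i$ records, two are within distance $a_i$. With $M=\lceil\varepsilon n/\Lambda\rceil$, the minimax error is, up to universal constants,
$$\frac1M\sum_{l=1}^M a_{m(l)},\qquad m(l)=\min\Big\{i:\ \Gamma\sum_{j\le i}\frac1{a_j}\ \ge\ \sum_{j\le l}\frac1{a_j}\Big\}.$$

**Our contributions.**

1. We give *Stratified-PMM*, which attains this error in the Euclidean metric without knowing $(a_i)$ (Theorem 1).
2. We attain it up to polylogarithmic factors in the $\ell_\infty$ metric of [1], by a construction that needs no projection (Theorem 2).
3. We prove a matching lower bound for every sequence $(a_i)$ (Theorem 4).
4. We determine the optimal error for the mean under the same assumption. In dimension $k$, the usual factor $\sqrt d$ becomes $d^{k/(2k+2)}$ (Theorems 3 and 4).

### 1.2 Related Work

Adaptation to low-dimensional data under pure privacy is studied in [1, 4, 5, 6]. The closest bound with explicit dependence on $d$ is due to He [4]. For Euclidean covering numbers at most $At^{-k}$ with $k>2$, it is $C_kd^{3/2}(Ad\log(\varepsilon n)/\varepsilon n)^{1/k}$. Under approximate privacy, we replace the factor $d^{3/2+1/k}$ by the optimal $d^{1/(2k+2)}$.

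Feldman et al. [7] obtain instance optimality up to factors that are polynomial in $d$ on the cube. McMillan, Talwar and Zhou [8] remove the dependence on $d$ given a suitable public generator. They note that without one, concentrated privacy requires $\sqrt d$ samples even on a line. Approximate privacy is known to help for data in a linear subspace [9].

**Sources of the techniques.** Clustering a random projection and then releasing noisy means is standard [10, 11]. Our cell construction uses the one-sided privacy method of Ghazi et al. [12], which builds on [13]. Groups are selected by the rule of Mettu and Plaxton [14]. The final masses come from the Private Measure Mechanism (PMM) of He, Vershynin and Zhu [3]. Appendix B adapts the sparse-vector argument [15]. The lower bound uses fingerprinting [16] in its score form [17], with group privacy as in [18]. What we add is the stratified estimator, the formula and its matching hard instances, and the projection-free construction.

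### 1.3 Organization

Sections 2 and 3 give notation and background. Section 4 describes the mechanism, Section 5 states the upper bounds, and Section 6 states the lower bound. Section 7 concludes. Complete proofs are in Appendices A–C.

## 2 Preliminaries

**Notation and setup.** Let $\Omega=[0,1]^d$. On $\mathbb R^p$ we write $|x|$ for the usual Euclidean norm and $\|x\|_2=|x|/\sqrt p$ for its normalization. Thus $\|x\|_2\le\|x\|_\infty$, and $\Omega$ has diameter one in both norms. A dataset $X\in\Omega^n$ has empirical measure $\mu_X$. A mechanism outputs a finite nonempty dataset $Y$ in $\Omega$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

Throughout, $n\ge2$, $0<\varepsilon\le1$, $\delta\le n^{-2}$, and
$$\Lambda=\ln(1/\delta)\le d\le2^n,\qquad M=\lceil\varepsilon n/\Lambda\rceil\le n,\qquad\Gamma=\sqrt{d/\Lambda}\ge1 .$$

**Differential privacy.** A mechanism is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(X')\in E)+\delta$ for all events $E$ whenever $X,X'$ differ in one record. We use composition, the Laplace mechanism, and two further standard facts [15].

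- If the datasets differ in $s$ records, the inequality holds with $(s\varepsilon,se^{s\varepsilon}\delta)$.
- For $\varepsilon'\le1$, Gaussian noise with standard deviation $C\Delta\sqrt{\ln(2/\delta')}/\varepsilon'$ per coordinate makes two vectors at $|\cdot|$-distance at most $\Delta$ indistinguishable with parameters $(\varepsilon',\delta')$.

**Packing profiles.** A *profile* is a nonincreasing positive sequence $a=(a_i)_{i\ge1}$ with $a_1=a_2=1$. This normalization allows the data to have full diameter. For $p\in\{2,\infty\}$, let $\mathcal X_p(a)$ consist of the $X\in\Omega^n$ such that, for every $i\ge2$, among any $i$ records two are within $\|\cdot\|_p$-distance $a_i$. Taking a maximal separated subset shows that
$$X\text{ is covered by at most }i-1\text{ balls of radius }a_i\text{ centered at records}\quad(i\ge2).\tag{1}$$
For $A\ge2$, the condition $N_{\rm pack}(X,t)\le At^{-k}$ for $0<t\le1$ corresponds exactly to $a_i=\min\{1,(A/i)^{1/k}\}$.

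**The rate.** Define
$$F(l)=\sum_{j\le l}\frac1{a_j},\qquad m(l)=\min\{i:\Gamma F(i)\ge F(l)\},\qquad L(i)=\min\{l:F(l)>\Gamma F(i)\},$$
$$\Sigma=\sum_{l\le M}a_{m(l)},\qquad \Psi(a)=\Sigma/M .$$
We have $m(l)\le l$ and $L(i)>i$. Also $m(l)>i$ if and only if $l\ge L(i)$. In particular, $\Sigma\ge\sum_{l\le M}a_l\ge1$.

**Random projections.** Let $D=\lceil C_1\Lambda\rceil$. By the Johnson–Lindenstrauss lemma, a suitably scaled $D\times d$ Gaussian matrix $\Pi$ satisfies
$$\|x-x'\|_2\le|\Pi x-\Pi x'|\le2\|x-x'\|_2\tag{2}$$
on any fixed set of $n+1$ points, with probability at least $1-\delta/100$.

## 3 Background on One-Sided Privacy and PMM

**One-sided privacy.** An algorithm $\mathcal K$ on sets of at most $n$ indexed records is *$(K,\delta')$-add-private* if
$$\Pr(\mathcal K(Z+x)\in E)\le K\Pr(\mathcal K(Z)\in E)+\delta'$$
for all $Z,x,E$. The next lemma is the observation of [12].

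**Lemma 1.** *Let $K\ge1$ and $\varepsilon'\le1$. Running such a $\mathcal K$ on a sample that keeps each record independently with probability $q=\varepsilon'/(4K)$ is $(\varepsilon',\delta')$-DP.*

*Proof.* Let $P,P'$ be the output laws on two neighbors, and $P_0$ the law on their common records. Conditioning on whether the differing record is sampled gives $P(E)\le(1+qK)P_0(E)+\delta'$ and $P'(E)\ge(1-q)P_0(E)$. Finally, $(1+qK)/(1-q)\le e^{\varepsilon'}$. ∎

**PMM on a public set.** Given a finite nonempty $V\subset\Omega$, let $J=\lceil\log_2n\rceil$. Choose $V_0\subseteq\dots\subseteq V_J\subseteq V$ with $V_j$ maximal subject to pairwise distances exceeding $2^{-j}$. Form a tree by joining each point of $V_j$ to a nearest point of $V_{j-1}$.

Send each record to a nearest leaf. At levels $1,\dots,J$, add Laplace noise of scale $4J/\varepsilon$ to each subtree count, obtaining $\tilde n_v$. Choose a probability measure $\nu$ on the leaves that minimizes
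$$\sum_{j=1}^J2^{-j}\sum_{v\in V_j}|\nu(\text{subtree of }v)-\tilde n_v/n| .$$
Round its masses to multiples of $1/(n|V|)$ and output the resulting dataset. We call this $\varepsilon/2$-DP procedure $\mathrm{PMM}(V)$.

## 4 Algorithms

The mechanism builds a private set $V$ and calls $\mathrm{PMM}(V)$. Let $q=\varepsilon/120$ and $\tau=\lceil C_2\Lambda\rceil$. The constants $C_1,C_2,C_3$ are universal and sufficiently large, with $C_2$ chosen after $C_1$.

**Algorithm 1 (Stratified-PMM).**

1. **Sample.** Draw $\Pi$. Form $Z$ by keeping each record independently with probability $q$.
2. **Open cells.** Go through the powers of two $t\in[1/(nd),8]$ in increasing order. For each $t$, go through $y\in(t/\sqrt D)\mathbb Z^D$ in lexicographic order. Let $N$ be the number of unassigned $x\in Z$ with $|\Pi x-y|\le t$. If $N\ge1$, then with probability $\min\{1,2^{N-\tau}\}$ assign these records to a new *cell* $c$. The cell has label $(y_c,t_c)=(y,t)$, size $n_c=N$, and mean $\bar x_c\in\Omega$.
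3. **Weight cells.** Set $w_c=n_c+\xi_c$, with independent exponential variables $\xi_c$ of mean one.
4. **Form groups.** Define
$$G(c,r)=\{\text{cells }b:\ t_b\le r,\ |y_b-y_c|\le r\},\qquad H(G)=\sum_{b\in G}w_b/t_b .$$
Let $r_c$ be the least power of two $r\ge t_c$ with $rH(G(c,r))\ge\sqrt{d\Lambda}$. Scan the cells by increasing $r_c$. Keep $G(c,r_c)$ if it is disjoint from all groups already kept.
5. **Release centers.** For each kept group $G$, draw $g_G\sim N(0,I_d)$ and project
$$\frac1{H(G)}\Big(\sum_{b\in G}\frac{w_b}{t_b}\bar x_b+C_3\sqrt{d\Lambda}\,g_G\Big)$$
onto $\Omega$. Let $V$ consist of these points and the origin.
6. **Output** the result of $\mathrm{PMM}(V)$ on the full dataset $X$.

## 5 Theoretical Guarantees

### 5.1 Synthetic Data

**Theorem 1 (Every profile, Euclidean metric).** *Stratified-PMM is $(\varepsilon,\delta)$-DP on $\Omega^n$. For every profile $a$ and every $X\in\mathcal X_2(a)$, with ground metric $\|\cdot\|_2$,*
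$$\mathbb E\,W_1(\mu_X,\mu_Y)\lesssim\Psi(a).$$

*Proof sketch.* Given the labels and weights, one record changes one sum in Step 5 by $O(1)$. A record in cell $c$ lies at expected distance $O(r_c)$ from $V$. A packing argument bounds the sum of these distances. See Appendix A.

**Theorem 2 (Every profile, $\ell_\infty$ metric).** *There is an $(\varepsilon,\delta)$-DP mechanism such that for every profile $a$ and every $X\in\mathcal X_\infty(a)$, with ground metric $\|\cdot\|_\infty$,*
$$\mathbb E\,W_1(\mu_X,\mu_Y)\le\ln^{O(1)}(d/\delta)\,\Psi(a).$$

*Proof sketch.* Cells are drawn at random from a family of small-diameter sets that is closed under deletion. Their means are merged in rounds, and each round makes them stable enough for a larger merge in the next. See Appendix B.

### 5.2 Lipschitz Statistics

**Theorem 3.** *Let $f:\Omega\to[0,1]^Q$ be $1$-Lipschitz for the normalized Euclidean norms, with $Q\ge\Lambda$. Given $a$, put $L_Q=\min\{l:F(l)>\sqrt{Q/\Lambda}\}$. There is an $(\varepsilon,\delta)$-DP estimator of $\int f\,d\mu_X$ whose expected $\|\cdot\|_2$-error is $\lesssim\min\{1,L_Q/M\}$ on $\mathcal X_2(a)$.*

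This covers any list of $Q$ real $1$-Lipschitz statistics, as well as the mean. For packing dimension $k$ and fixed $A$, the error grows as $Q^{k/(2k+2)}$, compared with $\sqrt Q$ for the Gaussian mechanism. The proof is in Appendix A.4.

### 5.3 Runtime

We assume unit-cost real arithmetic and sampling. Step 2 need only visit balls that contain a projected record, and there are at most $4n^27^D$ of them (Appendix A.1). The other steps take polynomial time, since fitting $\nu$ is a linear program. Stratified-PMM therefore runs in time $\mathrm{poly}(d,1/\delta)$, which is $\mathrm{poly}(n,d)$ when $\delta=n^{-O(1)}$. The mechanism of Theorem 2 always runs in time $\mathrm{poly}(n,d)$.

## 6 Lower Bound and Sharpness

**Theorem 4 (Lower bound for every profile).** *For every profile $a$ and every $(\varepsilon,\delta)$-DP mechanism, with ground metric $\|\cdot\|_2$,*
$$\sup_{X\in\mathcal X_\infty(a)}\mathbb E\,W_1(\mu_X,\mu_Y)\gtrsim\Psi(a).$$
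*Every $(\varepsilon,\delta)$-DP estimator of the mean has worst-case expected $\|\cdot\|_2$-error $\gtrsim\min\{1,L(1)/M\}$ on the same class.*

*Proof sketch.* Cluster $i$ receives a hidden shift of size $a_i$. The $l$-th block of identical records joins cluster $m(l)$, with its own perturbation of size $a_l$. By the definition of $m$, no cluster has enough blocks to reveal its shift privately. See Appendix C.

Since $\mathcal X_\infty(a)\subseteq\mathcal X_2(a)$ and $\|\cdot\|_2\le\|\cdot\|_\infty$, this lower bound applies in the settings of both Theorem 1 and Theorem 2. Since $L_d=L(1)$, it also shows that Theorem 3 is optimal for the mean.

**Corollary 5 (Minimax rates).** *The Euclidean minimax $W_1$ error on $\mathcal X_2(a)$ is $\asymp\Psi(a)$. For the class $N_{\rm pack}(X,t)\le At^{-k}$, with $A\ge2$ and real $k>0$,*
$$\Psi\asymp_k\begin{cases}u^{1/k},&k>1,\\ u\ln(e/u),&k=1,\\ u,&k<1,\end{cases}\qquad u=\min\Big\{1,\ \frac{A\Lambda}{\varepsilon n}\Big(\frac d\Lambda\Big)^{k/(2k+2)}\Big\}.$$

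A pure $\varepsilon$-DP mechanism is $(\varepsilon,e^{-d})$-DP. For $k>1$ and $d\ge2\ln n$, its error is therefore $\gtrsim_k\min\{1,Ad/(\varepsilon n)\}^{1/k}$. So approximate privacy gains a power of $d$ over pure privacy.

## 7 Conclusion

In high dimensions, packing numbers determine the minimax error of approximately private synthetic data up to universal constants. The ambient dimension enters only through the index map $m$, and adapting to an unknown profile costs only a constant factor.

**Limitations.** We do not treat $d<\ln(1/\delta)$ or $\delta>n^{-2}$. In the $\ell_\infty$ metric a polylogarithmic gap remains. We have not optimized the constants or the running times, and we report no experiments.

## References

1. R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.
2. M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields*, 2024.
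3. Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT, 2023.
4. Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
5. K. Donhauser et al. Certified private data release for sparse Lipschitz functions. AISTATS, 2024.
6. Y. He, T. Strohmer, R. Vershynin, Y. Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. *Inf. Inference*, 2025.
7. V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566, 2024.
8. A. McMillan, K. Talwar, F. Zhou. Understanding Private Evolution as learning-augmented clustering. arXiv:2609.36678, 2026.
9. V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.
10. K. Nissim, U. Stemmer, S. Vadhan. Locating a small cluster privately. PODS, 2016.
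11. B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS, 2020.
12. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.
13. A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
14. R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
15. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
16. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
17. T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
18. T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

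## Appendix A. Stratified-PMM under a packing profile

If $\varepsilon n\le\Lambda$, then $M=\Psi=1$ and all the error bounds are trivial. For the accuracy proofs in Appendices A and B we therefore assume $\varepsilon n>\Lambda$, so that $\Lambda/(\varepsilon n)\le2/M$. Write $\bar a_l=a_l+1/(nd)$, and note that $\Gamma M/(nd)\le1\le\Sigma$.

In this appendix, "w.h.p." means with probability at least $1-\delta/100$. A bounded number of such exceptions adds $O(\delta)=O(\Psi)$ to the expected error.

### A.1 Privacy

Comparing volumes shows that a point lies in at most $(1.5\sqrt{2\pi e})^D\le7^D$ lattice balls of each scale. There are at most $4n$ scales, because $d\le2^n$. So at most $4n^27^D$ balls contain a projected record.

The *transcript* is the list of triples $(y_c,t_c,w_c)$. Call it *regular* if every cell has $n_c\ge\tau/2$ and $w_c\le2n_c$. This fails with probability at most $4n^27^D2^{-\tau/2}+ne^{-\tau/2}\le\delta/100$.

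We show that Steps 2–5 are add-private. Fix $\Pi$ satisfying (2) on $Z+x$, and fix a transcript that is regular for $Z+x$. Let $c$ be its first cell whose ball contains $\Pi x$, if there is one. Along this transcript, the records of $Z$ are assigned identically under the inputs $Z$ and $Z+x$. Adding $x$ has the following effects.

- The probability of leaving a ball unopened does not increase.
- The probability of opening any cell other than $c$ is unchanged.
- The probability of opening $c$ at most doubles, since $n_c\ge2$.
- The density of $w_c$ is multiplied by at most $e$.

Hence the density of the transcript is multiplied by at most $2e$.

The kept groups are disjoint and are determined by the transcript. By (2), cell $c$ has $\|\cdot\|_2$-diameter at most $2t_c$. So $x$ changes at most one of the sums in Step 5, by at most $(w_c/t_c)(2t_c/n_c)\le4$ in $\|\cdot\|_2$. This is $4\sqrt d$ in $|\cdot|$, so the two conditional laws of $V$ are $(1,\delta/100)$-indistinguishable.

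Integrating over transcripts, and using $2e^2<15$, we find that Steps 2–5 are $(15,\delta/10)$-add-private. By Lemma 1, releasing $\Pi$, the transcript and $V$ is $(\varepsilon/2,\delta/10)$-DP. Composition with Step 6 proves the privacy claim of Theorem 1.

### A.2 Tools

**Lemma 2.** $\ \Gamma\sum_{i:\,L(i)\le M}a_{L(i)}\le2\Sigma$.

*Proof.* Let $\alpha(u)=a_l$ for $u\in(F(l-1),F(l)]$, and consider $\int_0^{F(M)}\alpha(u)\alpha(u/\Gamma)\,du$.

Suppose $L(i)\le M$. The interval $(\Gamma F(i-1),\Gamma F(i)]$ has length $\Gamma/a_i$ and lies below $F(L(i))$. On it the integrand is at least $a_{L(i)}a_i$. These intervals are disjoint, so the integral is at least the left side of the lemma.

For $l\ge2$, the interval $(F(l-1),F(l)]$ contributes at most $\alpha(F(l-1)/\Gamma)=a_{m(l-1)}$. For $l=1$ it contributes $1$. So the integral is at most $1+\Sigma\le2\Sigma$. ∎

**Lemma 3.** *Let $p\in\{2,\infty\}$ and $X\in\mathcal X_p(a)$. In the metric $\|\cdot\|_p$, the output of $\mathrm{PMM}(V)$ satisfies*
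$$\mathbb E\,W_1(\mu_X,\mu_Y)\lesssim\frac1n\sum_{x\in X}\operatorname{dist}(x,V)+\frac1M\sum_{v\in V}\operatorname{dist}(v,X)+\Big(1+\frac{|V|}M\Big)\Psi .$$

*Proof.* Moving the records to leaves costs at most the first term plus $1/n$. Rounding costs at most $1/n\le\Psi$.

An edge above level $j$ has length at most $2^{1-j}$. Transport along the tree, together with the optimality of $\nu$, bounds the remaining expected cost by
$$\frac{16J}{\varepsilon n}\sum_j2^{-j}|V_j|\lesssim\frac1M\sum_j2^{-j}|V_j|.$$
Suppose $i$ points of $V_j$ are within $2^{-j}/3$ of $X$. Their nearest records are pairwise more than $2^{-j}/3$ apart, so $a_i>2^{-j}/3$. Therefore
$$|V_j|\le\#\{i\le|V|:a_i>2^{-j}/3\}+\#\{v\in V:\operatorname{dist}(v,X)>2^{-j}/3\}.$$
Summing gives $\sum_j2^{-j}|V_j|\le6\sum_{i\le|V|}a_i+6\sum_v\operatorname{dist}(v,X)$. By monotonicity, $\sum_{i\le|V|}a_i\le(1+|V|/M)\Sigma$. ∎

**Lemma 4.** *Let $X\in\mathcal X_2(a)$. W.h.p., every $1$-Lipschitz $\phi:\Omega\to[0,1]$ satisfies*
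$$\frac1n\sum_{x\in X}\phi(x)\lesssim\frac1{M\tau}\sum_{x\in Z}\phi(x)+\Psi .$$

*Proof.* Let $s=\lceil\tau/q\rceil$, so that $n/M\le s\lesssim n/M$. We divide $X$ into batches, independently of $Z$. While $R\ge s$ records remain, put $l=\lfloor R/s\rfloor$. By (1), some ball of radius $a_{l+1}$ contains $s$ remaining records. Remove them as a batch.

The values of $l$ are distinct and at most $M$, so the batch diameters sum to at most $2\Sigma$. Fewer than $s$ records are left over. By a Chernoff bound, w.h.p. every batch has at least $\tau/2$ sampled records. Comparing each record with the average over the sampled records in its batch gives
$$\sum_X\phi\le\frac{2s}\tau\sum_Z\phi+2s\Sigma+s .\qquad∎$$

### A.3 Accuracy

Let $X\in\mathcal X_2(a)$. Condition on Steps 1–4. Assume that (2) holds on $X$, the transcript is regular, the conclusion of Lemma 4 holds, and $|Z|\le M\tau$. The last event holds w.h.p. because $\mathbb E|Z|\le M\Lambda$.

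For $x\in Z$ in cell $c$, put $t(x)=t_c$ and $\rho(x)=\min\{1,r_c\}$. For unassigned $x$, put $t(x)=\infty$ and $\rho(x)=1$.

**Lemma 5.** $\ \sum_{x\in Z}\rho(x)\lesssim\tau\Sigma$.

*Proof.* *Step 1: cell widths.* Fix $l\ge2$, and take the scale $t\in[4\bar a_l,8\bar a_l)$. The lattice has covering radius $t/2$. By (1) and (2), the projected records therefore lie in at most $l-1$ lattice balls of scale $t$. After a ball is visited, it contains fewer than $\tau$ unassigned records of $Z$. Hence at most $(l-1)\tau$ records have $t(x)>8\bar a_l$.

Sort $Z$ by decreasing $t(x)$ and cut it into consecutive blocks of size $\tau$. Let $l(x)\le M$ be the index of the block containing $x$. Then
$$t(x)\le8\bar a_{l(x)}\qquad\text{whenever }l(x)\ge2.\tag{3}$$
Block 1 contributes at most $\tau$ to the sum. By (3), the other records in cells with $r_c<8t_c$ contribute at most $64\tau\sum_{l\le M}\bar a_l\lesssim\tau\Sigma$.

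*Step 2: classes.* We partition the cells with $r_c\ge8t_c$ into classes. For $i=1,2,\dots$, let $c_i$ be an unclassified such cell with the largest $r_c$, and write $R_i=r_{c_i}$. Class $i$ consists of the unclassified such cells $b$ with $|y_b-y_{c_i}|\le R_i/2$.

These cells have $t_b\le R_i/8$, so they belong to $G(c_i,R_i/2)$. The minimality of $r_{c_i}$ and the inequality $n_b\le w_b$ give
$$\sum_{x\text{ in class }i}\frac{R_i}{t(x)}\le2\sqrt{d\Lambda}=2\Lambda\Gamma .\tag{4}$$
Choose one record from each of $c_1,\dots,c_i$. For $j<j'\le i$, the projections of the records from $c_j$ and $c_{j'}$ are more than $R_j/2-2R_j/8\ge R_i/4$ apart. By (2), the records themselves are more than $R_i/8$ apart. Thus $R_i\le8a_i$ for $i\ge2$. Since $a_1=1$, we get $\rho(x)\le8a_i$ on class $i$ for every $i$.

*Step 3: summation.* Let $x$ be in class $i$. If $m(l(x))\le i$, then $\rho(x)\le8a_{m(l(x))}$. All such records together contribute at most $8\tau\Sigma$.

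Otherwise $2\le L(i)\le l(x)\le M$, and (3) gives $t(x)\le8\bar a_{L(i)}$. By (4), these records of class $i$ contribute at most $16\Lambda\Gamma\bar a_{L(i)}$. Fewer than $M$ indices $i$ have $L(i)\le M$. By Lemma 2, the total over $i$ is at most $16\Lambda(2\Sigma+1)\lesssim\tau\Sigma$. ∎

*Proof of the error bound in Theorem 1.* Let $x$ lie in cell $c$. Some kept group $G=G(c',r_{c'})$ with $r_{c'}\le r_c$ meets $G(c,r_c)$, so $|y_c-y_{c'}|\le2r_c$. By (2), every record in $G$ is within $5r_c$ of $x$.

The center released for $G$ is the projection of a convex combination of these records plus noise. The noise has expected norm at most $C_3\sqrt{d\Lambda}/H(G)\le C_3r_c$. Hence $\mathbb E\operatorname{dist}(x,V)\lesssim\rho(x)$, and this also holds for unassigned $x$. Lemmas 4 and 5 now give
$$\mathbb E\,\frac1n\sum_{x\in X}\operatorname{dist}(x,V)\lesssim\Psi .$$
Likewise, the center of a kept group $G(c,r_c)$ has expected distance $\lesssim\min\{1,r_c\}$ from $X$. Each cell contains at least $\tau/2$ records. So $|V|\le2M+1$, and
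$$\mathbb E\sum_{v\in V}\operatorname{dist}(v,X)\lesssim1+\frac1\tau\sum_{x\in Z}\rho(x)\lesssim\Sigma .$$
Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 3

Write $L=L_Q\ge2$. We may assume $L\le M$.

**The estimator.** Run Steps 1–2 with the single scale $t=4a_L$. Keep a maximal set of labels $y_c$ with pairwise distances exceeding $3t$. Assign each $x\in X$ to the kept label nearest to $\Pi x$, provided it is within $5t$. This divides part of $X$ into *strata*.

Add Laplace noise of scale $8/\varepsilon$ to the stratum sizes, obtaining $w_c$. Discard the strata with $w_c<2\tau/\varepsilon$. Let $\bar f_c$ be the mean of $f$ on stratum $c$, taken as zero if the stratum is empty. Release $n^{-1}\sum_cw_c\bar f_c$ plus Gaussian noise of standard deviation $Ct\sqrt{Q\Lambda}/(\varepsilon n)$ per coordinate.

**Privacy.** Fix $\Pi$ satisfying (2) on two neighboring datasets. The labels are $(\varepsilon/2,\delta/10)$-DP by A.1, and the sizes are $\varepsilon/4$-DP. W.h.p. all Laplace variables are at most $\tau/\varepsilon$ in absolute value. Each retained stratum then has at least $w_c/4$ records in both datasets, and diameter at most $10t$.

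Replacing one record affects at most two strata, so it changes $\sum_c w_c\bar f_c$ by $O(t)$ in $\|\cdot\|_2$. The Gaussian step thus costs $(\varepsilon/4,\delta/10)$. Composition, with the exceptional events included, gives $(\varepsilon,\delta)$-DP.

**Accuracy.** Records chosen from distinct kept cells are more than $t/2>a_L$ apart, so there are fewer than $L$ strata. Cover $X$ as in (1) with $i=L$. W.h.p., each covering ball with at least $2\tau/q$ records has at least $\tau$ sampled records. As in Lemma 5, one of these then lies in a cell, so all records of the ball project to within $5t$ of a kept label.

Thus at most $2L\tau/q$ records are unassigned. Together with the discarded strata and the errors in the sizes, they cause error $\lesssim L\Lambda/(\varepsilon n)\lesssim L/M$. The Gaussian noise contributes $\lesssim a_L\sqrt{Q/\Lambda}/M\le a_LF(L)/M\le L/M$. ∎

## Appendix B. The $\ell_\infty$ metric

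In this appendix $\|\cdot\|=\|\cdot\|_\infty$ and $\ell=\ln(d/\delta)>2$. Let $N(u)$ be the least number of balls of radius $u$ that cover $X$.

We run one subroutine for each pair of powers of two with $1/(nd)\le t\le r\le1$. There are $P=O(\ell^2)$ pairs, and each receives the budget $(\varepsilon/(2P),\delta/P)$. Let $\beta=\lceil C\ell\rceil$ for a large constant $C$. Here "w.h.p." means with probability at least $1-\delta/(100P)$.

### B.1 The subroutine for one pair of scales

Put $h=\lceil\Gamma t/r\rceil$, $s=\beta^2$ and $\Delta=2st$. List a set of records in index order as $x_{i_1},\dots,x_{i_p}$. Call the set *short* if
$$p\le s\quad\text{and}\quad\sum_{j<p}\big\lceil\|x_{i_j}-x_{i_{j+1}}\|/(2t)\big\rceil\le s .$$
Short sets have diameter at most $\Delta$. By the triangle inequality their subsets are short, including the empty set. Any set of at most $s$ records in a ball of radius $t$ is short. Dynamic programming over the last index, the size and the sum allows uniform sampling of short sets in polynomial time.

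**Cells.** Sample $Z$ at rate $q=\varepsilon/(8PK)$, where $K=e^3(\beta+1)$. Repeat the following $n$ times. Remove a uniformly random short subset $B$ of the remaining records, and draw an exponential variable $\xi$ of mean one. If $B\ne\emptyset$ and $|B|+\xi\ge2\beta$, call $B$ a cell and append its mean to a list.

**Merging.** Set $H_0=1$. While $H_{i-1}<h$, put
$$b_i=\min\{2H_{i-1},\lceil h/H_{i-1}\rceil\},\qquad H_i=b_iH_{i-1}.$$
This stops after $I=O(\log\ell)$ rounds, with $h\le H_I\le2h$. Let $\sigma=5I\Delta$, $R_0=\max\{r,\Delta,3\beta\sigma\}$ and $R_i=14^iR_0$.

In round $i$, with current list $(z_p)$, draw fresh Laplace variables $\zeta_p$ and $\zeta_{pp'}$ of scale $\sigma$. Join $p$ and $p'$ by an edge if
$$\|z_p-z_{p'}\|+\zeta_p+\zeta_{p'}+\zeta_{pp'}\le5R_{i-1}.$$
Scan the entries in order. An unused entry with at least $b_i-1$ unused neighbors becomes a *pivot*, and forms a group with the first $b_i-1$ of them. The next list consists of the group means. Unused entries are discarded.

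**Release.** Add Gaussian noise of standard deviation $C\sqrt{d\beta}\,\Delta/H_I$ to each coordinate of each final entry, and clip to $\Omega$. This gives the set $V_{r,t}$.

### B.2 Privacy

**Merging and release.** Suppose that before round $i$, two lists differ only in entry $p$, by at most $\Delta'=\Delta/H_{i-1}$. Fix a grouping, including its pivots, and consider a noise vector that produces it from the first list.

For the second list, increase $\zeta_p$ by $\Delta'$. Every noisy distance at $p$ now exceeds its old value by an amount in $[0,2\Delta']$. Subtract this amount from $\zeta_{pp'}$ on each pivot–member edge at $p$. There are at most $b_i$ such edges.

The new graph is a subgraph of the old one and contains all pivot–member edges. So the scan produces the same grouping. The translation of the noise depends only on the lists and the grouping, and its $\ell_1$ norm is at most $(2b_i+1)\Delta'\le5\Delta$. The probability of the grouping therefore changes by a factor of at most $e^{1/I}$.

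Given the grouping, the next lists differ in at most one entry, by at most $\Delta/H_i$. Now compose the rounds and the Gaussian release. Initial lists that differ in one entry by at most $\Delta$ give $(2,\delta/(100P))$-indistinguishable outputs.

**Cells.** A *run* is the sequence of pairs $(B,|B|+\xi)$. Map a run on $Z+x$ to a run on $Z$ by deleting $x$ and keeping the noisy sizes. At each step, the presence of $x$ can only increase the number of available short sets. So the density of a run is at most $e$ times the density of its image.

Call a step an *opportunity* if $B\cup\{x\}$ is short. The image determines which steps are opportunities. While $x$ remains, and conditionally on $B\setminus\{x\}$, each opportunity removes $x$ with probability $1/2$.

Hence, w.h.p., $x$ is removed at one of the first $\beta$ opportunities or never, and every $\xi$ is at most $\beta$. Each image has at most $\beta+1$ preimages of this kind. In such a preimage, every step with noisy size at least $2\beta$ has $|B|\ge\beta\ge2$. Its list and the list of its image therefore have the same length, and differ in at most one entry, by at most $\Delta$.

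Combining the two parts shows that the subroutine is $(K,\delta/P)$-add-private as a function of $Z$. Lemma 1 gives the required privacy.

### B.3 Accuracy of one subroutine

Suppose some ball of radius $t$ contains $s$ remaining records. Then there are at least $2^s$ short sets, and at most $n^{2\beta}$ of them have size below $2\beta$. So w.h.p. every such step produces a cell. These steps form an initial segment of the run. Thus all but $sN(t)$ sampled records end up in cells.

W.h.p. all Laplace variables are at most $\beta\sigma$ in absolute value. We claim that after round $i$, the records represented by an entry have diameter at most $R_i$. This holds for $i=0$. Each entry lies in the convex hull of its records, and adjacent entries in round $i$ are within $6R_{i-1}$. So a group's records have diameter at most $14R_{i-1}$, which proves the claim.

Cover $X$ by $N(r)$ balls of radius $r$, and attach each entry to a ball containing one of its records. In round $i$, entries attached to the same ball are within $4R_{i-1}$, so they are adjacent. Fewer than $b_i$ of them are discarded, and each represents at most $sH_{i-1}$ records. Merging therefore discards at most $sN(r)\sum_iH_i\le4shN(r)$ records.

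W.h.p. every Gaussian noise vector has norm $\lesssim\beta\sqrt d\,\Delta/h\le\ell^{O(1)}r$. Also w.h.p., every covering ball with at least $\beta/q$ records has at least a $q/2$ fraction of them sampled. If a ball contains a record represented in the final list, then the whole ball is close to $V_{r,t}$.

Outside the exceptional events, we conclude the following, with $R=\ell^{C'}r$ for a universal $C'$.

- Every point of $V_{r,t}$ is within $R$ of $X$.
- At most a fraction $\ell^{O(1)}(N(t)+hN(r))/M$ of $X$ is farther than $R$ from $V_{r,t}$.
- By a Chernoff bound, $|V_{r,t}|\le|Z|\le\ell^{O(1)}M$.

### B.4 Proof of Theorem 2

Thin each $V_{r,t}$ to a maximal subset with pairwise distances exceeding $3R$. Let $V$ be the union of the thinned sets and the origin, and output $\mathrm{PMM}(V)$. This is $(\varepsilon,\delta)$-DP by composition. The exceptional events add $O(\delta)$ to the error.

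If a thinned set has $i\ge2$ points, their nearest records are more than $R$ apart, so $a_i>R$. For every $i\ge1$, the distances from these points to $X$ therefore sum to at most $\sum_{j\le i}a_j\le\ell^{O(1)}\Sigma$. So the last two terms in Lemma 3 are at most $\ell^{O(1)}\Psi$.

Summing over dyadic distances bounds the first term by
$$\ell^{O(1)}\Big(\frac1{nd}+\sum_r r\min\Big\{1,\ \min_{t\le r}\frac{N(t)+hN(r)}M\Big\}\Big).$$
It remains to show that each of the $O(\ell)$ summands is at most $8\Psi$.

Fix $r$, and let $i\le M$ be the largest index with $a_i\ge r$. Every $l<L(i)$ has $a_{m(l)}\ge r$, so
$$r\min\{M,L(i)-1\}\le\Sigma .$$
If $L(i)>M$, this gives $r\le\Psi$, as needed.

Otherwise $i<L(i)\le M$, so $a_{i+1}<r$ and $N(r)\le i$. Let $t$ be the least available scale with $t\ge a_{L(i)}$. Then $t\le r$, $t\le2\bar a_{L(i)}$ and $N(t)\le L(i)-1$. Lemma 2 and monotonicity give $\Gamma i\,a_{L(i)}\le2\Sigma$. Therefore
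$$r\big(N(t)+hN(r)\big)\le r(L(i)-1)+ri+\Gamma ti\le2\Sigma+2(2\Sigma+1)\le8\Sigma .\qquad∎$$

## Appendix C. Main lower bound

First consider the dataset with all records at $0$, and its neighbor with one record at $(1,\dots,1)$. Both lie in $\mathcal X_\infty(a)$, and their empirical measures and their means are $1/n$ apart. Since $\varepsilon\le1$ and $\delta\le1/4$, Markov's inequality and privacy force error $\gtrsim1/n$ on one of them.

We may therefore assume that $n$ exceeds a universal constant. Below, $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

### C.1 A weighted fingerprinting lemma

Let $d'=\lfloor d/2\rfloor$, so that $d'\ge d/3\ge\frac23\ln n$. Consider the density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and put $\psi=-p'/p$. The function $\psi$ is odd. For $U\sim p$ we have $\mathbb E\,U\psi(U)=1$ and $\mathbb E\,\psi(U)^2=\pi^2$. We apply $\psi$ to vectors coordinatewise.

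**Lemma 6.** *There is a universal $\eta\in(0,1/4]$ such that the following holds for large $n$. Let $\theta,g_1,\dots,g_h\in\mathbb R^{d'}$ have independent coordinates with density $p$. Put $z_l=\theta+g_l/\lambda_l$, where*
$$\lambda_l>0,\qquad\sum_l\lambda_l\le70\sqrt{d'/\Lambda}.$$
*Consider a dataset of size $n$ with $h$ disjoint blocks of $s$ records, where $1\le s\le\eta\Lambda/\varepsilon$. Suppose that block $l$ is a function of $z_l$, and that the other records are independent of $(\theta,g_1,\dots,g_h)$. Then every $(\varepsilon,\delta)$-DP output $y\in[-1,1]^{d'}$ satisfies $\mathbb E\|y-\theta\|_2\ge1/10$.*

*Proof.* Let $T_0=\langle y,\psi(\theta)\rangle$ and $T_l=\langle y,\psi(g_l)\rangle$, with the usual inner product.

*Step 1: the score identity.* Given $z=(z_l)$, the coordinates $\theta_j$ are independent of each other and of $y$. The conditional density of $\theta_j$ is proportional to $p(\theta_j)\prod_lp(\lambda_l(z_{lj}-\theta_j))$. It is continuously differentiable and compactly supported. So its logarithmic derivative
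$$S_j=-\psi(\theta_j)+\sum_l\lambda_l\psi(g_{lj})$$
has conditional mean zero. Consequently,
$$\mathbb E\Big(\sum_l\lambda_lT_l-T_0\Big)^2=\mathbb E\langle y,S\rangle^2\le\pi^2d'\Big(1+\sum_l\lambda_l^2\Big)=o(1)\,d'^2.\tag{5}$$

*Step 2: privacy bounds the scores.* Put $R=\sqrt{d'/(\eta\Lambda)}$ and $\omega=\eta\Lambda R=d'/R$. Let $\psi_1=\psi\,\mathbf 1\{|\psi|\le R\}$ and $T_l^1=\langle y,\psi_1(g_l)\rangle$. Then
$$\mathbb E|T_l-T_l^1|\le\pi^2d'/R=\pi^2\omega .$$
Let $y'$ be the output when $g_l$ is replaced by an independent copy. Then $y'$ is independent of $g_l$. Since $\psi_1$ is odd and $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\exp\big(\langle y',\psi_1(g_l)\rangle/R\big)\le e^{\pi^2d'/R^2}=e^{\pi^2\eta\Lambda}.$$
Apply group privacy conditionally on all the variables that define the two datasets. This gives
$$\Pr(T_l^1>u)\le e^{11\eta\Lambda-u/R}+s\delta^{3/4}.$$
Since $hs\le n$ and $\delta\le n^{-2}$, all the $T_l^1$ are at most $4\Lambda R$ with probability at least $1-2n^{-1/2}$. Integrating the tail bound gives, for large $n$,
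$$\mathbb E\min\{(T_l^1)_+,4\Lambda R\}\le11\omega+R+4\Lambda Rn^{-1/2}\le12\omega .$$
Thus, outside an event of probability $o(1)$, the sum $\sum_l\lambda_lT_l$ is bounded by a nonnegative variable with mean at most $22\omega\sum_l\lambda_l\le1540\sqrt\eta\,d'$. Choose $\eta$ so that this is at most $d'/100$. By Markov's inequality and (5), $T_0\le d'/5$ with probability at least $0.9-o(1)$.

*Step 3: conclusion.* By the law of large numbers, $\langle\theta,\psi(\theta)\rangle\ge0.9d'$ and $\|\psi(\theta)\|_2\le3.5$ with probability $1-o(1)$. So with probability at least $1/2$,
$$0.7d'\le\langle\theta-y,\psi(\theta)\rangle\le3.5\,d'\,\|\theta-y\|_2 .$$
On this event $\|\theta-y\|_2\ge1/5$. ∎

### C.2 Construction of the hard family

We use coordinates $(u,z)\in[-4,4]^{d'}\times[-4,4]^{d'}$, mapped into $\Omega$ by $(u,z)\mapsto\frac12+\frac18(u,z)$. If $d$ is odd, the last coordinate is constant in the data and is ignored in the output. Let $\kappa=1/20$ and $s=\lfloor\eta n/M\rfloor\le\eta\Lambda/\varepsilon$. Since $n/M\ge\min\{n,\Lambda/2\}\to\infty$, we have $s/n\gtrsim1/M$.

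**Tags.** Choose $v_M,v_{M-1},\dots,v_1\in\mathbb R^{d'}$, in this order, so that
$$\|v_i\|_\infty\le a_i,\qquad\|v_i\|_2\ge\kappa a_i,\qquad\|v_i-v_j\|_2\ge\kappa a_i\quad(j>i).$$
This is possible because the excluded balls occupy at most a fraction $n(\kappa\sqrt{2\pi e}/2)^{d'}<1$ of the cube $[-a_i,a_i]^{d'}$.

**Indices.** Split $\{4,\dots,M\}$ into four sets according to the parities of $l$ and $m(l)$. Together with $\{1\}$, this gives five candidate sets. The terms $l\le3$ contribute at most $3$ to $\Sigma$. So one candidate $I$ satisfies
$$\sum_{l\in I}a_{m(l)}\ge\Sigma/7.\tag{6}$$
Let $I_i=\{l\in I:m(l)=i\}$. For $l\in I_i$, put $b_l=a_i$ if $|I_i|=1$, and $b_l=a_l$ otherwise. In both cases $b_l\le a_i$.

**Records.** Draw all $\theta_i$ and $g_l$ with independent coordinates of density $p$. For each $i$ and each $l\in I_i$, include $s$ copies of
$$x_l=(v_i,\ a_i\theta_i+\kappa b_lg_l).$$
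Place the remaining records at $(0,0)$.

**Lemma 7.** *This dataset always lies in $\mathcal X_\infty(a)$. The same holds if the construction uses any subset of a candidate set as $I$.*

*Proof.* If $I\subseteq\{1\}$, there are at most two distinct points, and $a_2=1$. Otherwise fix $j\ge3$, and divide the records into the following parts:

- for each $l\in I$ with $l<j$, the copies of $x_l$;
- for each $i<j$ with $I_i\neq\emptyset$, the copies of all $x_l$ with $l\in I_i$ and $l\ge j$;
- all other records.

By the parity restrictions, the number of parts is at most $\lceil(j-4)/2\rceil+\lceil(j-1)/2\rceil+1=j-1$. A part of the second kind has diameter at most $2\kappa a_j$. The last part consists of points of norm at most $2a_j$. After scaling by $1/8$, every part has diameter at most $a_j$. Among any $j$ records, two share a part. ∎

For $l\in I_i$, put $\lambda_l=a_i/(\kappa b_l)$. Then $x_l$ is a function of $\theta_i+g_l/\lambda_l$. We claim that
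$$\sum_{l\in I_i}\lambda_l\le2\Gamma/\kappa\le70\sqrt{d'/\Lambda}.\tag{7}$$
This is clear if $|I_i|=1$. Otherwise, every $l\in I_i$ has $F(l)\in(\Gamma F(i-1),\Gamma F(i)]$. So the terms $1/a_l$, omitting the one with the smallest $l$, sum to at most $\Gamma/a_i$. The omitted term is no larger than any other. This proves (7).

### C.3 Proof of Theorem 4

Define
$$\Phi_i(u,z)=\Big(1-\frac{2\|u-v_i\|_2}{\kappa a_i}\Big)_+\operatorname{clip}_i(z),$$
where $\operatorname{clip}_i$ is the projection onto $[-2a_i,2a_i]^{d'}$. Each $\Phi_i$ is Lipschitz with a universal constant. By the choice of tags, at most one $\Phi_i$ is nonzero at any point. Hence $\sum_i\|\Phi_i(x)-\Phi_i(x')\|_2\lesssim\|x-x'\|_2$. Integrating against an optimal coupling gives
$$\sum_i\Big\|\int\Phi_i\,d\mu_Y-\int\Phi_i\,d\mu_X\Big\|_2\lesssim W_1(\mu_X,\mu_Y).\tag{8}$$

For $I_i\ne\emptyset$, put $\gamma_i=a_is|I_i|/n$. The vector $\gamma_i^{-1}\int\Phi_i\,d\mu_X$ is within $\kappa$ of $\theta_i$. Let $y_i$ be the projection of $\gamma_i^{-1}\int\Phi_i\,d\mu_Y$ onto $[-1,1]^{d'}$. It is a post-processing of $Y$, so (7) and Lemma 6 give $\mathbb E\|y_i-\theta_i\|_2\ge1/10$.

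The $i$-th term of (8) therefore has expectation at least $\gamma_i(1/10-\kappa)=\gamma_i/20$. By (6),
$$\mathbb E\,W_1(\mu_X,\mu_Y)\gtrsim\sum_i\gamma_i=\frac sn\sum_{l\in I}a_{m(l)}\gtrsim\frac\Sigma M .$$
By Lemma 7, the left side is an average over datasets in $\mathcal X_\infty(a)$. This proves the first claim.

For the mean, intersect the five candidate sets with $\{l:m(l)=1\}$. One of the intersections $I$ has at least $\min\{M,L(1)-1\}/7$ elements, and $L(1)\ge2$. With this $I$, the $z$-part of the mean, divided by $\gamma_1$, is within $\kappa$ of $\theta_1$. Lemma 6 gives error $\gtrsim\gamma_1\gtrsim\min\{1,L(1)/M\}$, as above. ∎

### C.4 Proof of Corollary 5

The first claim combines Theorems 1 and 4. For the second, let $G(x)=x\max\{1,(x/A)^{1/k}\}$. Then $2^{-1-1/k}G(l)\le F(l)\le G(l)$, and $G(\lambda x)\ge\lambda G(x)$ for $\lambda\ge1$. It follows that
$$m(l)\asymp_k\max\{1,\ G^{-1}(G(l)/\Gamma)\}.$$
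Put $A'=A\Gamma^{k/(k+1)}$. The quantity $G^{-1}(G(l)/\Gamma)$ equals $lA/A'$ for $l\ge A'$, and is at most $A$ for $l\le A'$. Hence $a_{m(l)}\asymp_k\min\{1,(A'/l)^{1/k}\}$. Averaging over $l\le M$, and using $\min\{1,A'/M\}\asymp u$, gives the three rates. ∎
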